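\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage{enumitem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\per}{\mathrm{per}}
\newcommand{\Sn}{\mathcal{S}_n}
\newcommand{\bbox}{\hfill $\Box$\bigskip}
\newcommand{\proof}{\noindent {\it Proof:} }
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{{\bf\Large Concentration inequalities for Hoeffding's statistic under the Ewens distribution: the optimal exponent for $\theta\ge1$ and for large $n$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Y=\sum_{i=1}^n a_{i,\pi(i)}$, where the permutation $\pi$ has the Ewens distribution with parameter $\theta$, and let $\widetilde Y$ be the sum of independent copies of the $n$ summands. We study the smallest $p$ such that $\log \E e^{Y}\le p^{-1}\log \E e^{p\widetilde Y}$ for every matrix, so that each Chernoff bound for $\widetilde Y$ holds for $Y$ with its exponent divided by $p$. We find $p$ in closed form for all $n\ge2$ when $\theta\ge1$, and for $n\ge1000$ when $\theta<1$. In these ranges $p\le2$, and the tail bound is attained, by involutions in the first range and by $n$-cycles in the second. For all $n$ and $\theta$ we have $p\le3$. In the same two ranges we obtain the sharp bound on the $\theta$-permanent in terms of weighted $\ell^p$ norms of the rows, extending the theorems of Carlen, Lieb and Loss and of Bristiel and Caputo for the permanent. Finally, for any distribution that is constant on cycle type and any $p\ge5$, the comparison holds for all matrices if and only if it holds for the multiples of the identity matrix.
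\end{abstract}

\section{Introduction}\label{intro}

Given a real matrix $A=\{a_{i,j}\}_{i,j=1}^n$ and a random element $\pi$ of the symmetric group $\Sn$, Hoeffding's statistic is
\begin{equation}\label{Ydef}
Y=\sum_{i=1}^n a_{i,\pi(i)}.
\end{equation}
It goes back to \cite{Hoe51}, where $\pi$ is uniform, and it includes many nonparametric test statistics. For uniform $\pi$ its tails have been bounded by exchangeable pairs (\cite{Cha07}), martingales (\cite{BDR15}), Talagrand's inequality (\cite{Alb19}) and zero bias couplings (\cite{GI14}). The last of these also covers distributions that are constant on cycle type, provided there are no fixed points.

The basic example with fixed points is the Ewens distribution $\mathcal{E}_\theta$ of \cite{Ewe72}. For $\theta>0$ it is given by
\[
P(\pi=\sigma)=\frac{\theta^{\#(\sigma)}}{\theta^{(n)}},\qquad \theta^{(n)}=\theta(\theta+1)\cdots(\theta+n-1),
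\]
where $\#(\sigma)$ is the number of cycles. Wiroonsri \cite{Wir22} used the approximate zero bias couplings of \cite{Wir17} to bound the tails of $Y$ under $\mathcal{E}_\theta$ for symmetric $A$. That paper raises the question of how sensitive the tails are to the law of $\pi$, and reports that its bounds perform better in simulations for $\theta\le1$ than for $\theta>1$. Bernstein type bounds for all $\theta$, with universal but non-optimal constants, follow from the transport-entropy inequalities of Samson \cite{Sam17}.

In this work we determine how much the dependence between the summands of \eqref{Ydef} can cost. Throughout, $n\ge2$ and $[n]=\{1,\ldots,n\}$. If $\pi$ has law $\mu$, let $p(\mu)$ be the smallest $p\ge1$ such that
\begin{equation}\label{BL}
\E\prod_{i=1}^n f_i(\pi(i))\le\prod_{i=1}^n\big(\E f_i(\pi(i))^p\big)^{1/p}\quad\text{for all } f_1,\ldots,f_n:[n]\to[0,\infty).
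\end{equation}
H\"older's inequality gives $p(\mu)\le n$, and \eqref{BL} holds for every $p\ge p(\mu)$. Let $\widetilde Y$ be a sum of independent variables distributed as $a_{1,\pi(1)},\ldots,a_{n,\pi(n)}$. Then \eqref{BL} says that $\log\E e^{Y}\le p^{-1}\log\E e^{p\widetilde Y}$ for every $A$. Thus every Chernoff bound for independent summands applies to $Y$ once its exponent is divided by $p(\mu)$.

For the uniform distribution, \eqref{BL} with $p=2$ is the Hadamard type inequality for permanents of Carlen, Lieb and Loss \cite{CLL06}, which was applied to Hoeffding's statistic in \cite{Ebe16}. The optimal exponent $n\log n/\log n!$ was conjectured in \cite{CLL06}, following a suggestion of Caputo, and in \cite{Sam08}. It was established by Bristiel and Caputo \cite{BC24}. These results rely on the invariance of the uniform distribution under multiplication, whereas $\mathcal{E}_\theta$ is only invariant under conjugation.

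Our main theorem is the following. We write $p_{n,\theta}=p(\mathcal{E}_\theta)$ and $N=N_n=\theta+n-1$, and we let $c_1(\sigma)$ be the number of fixed points of $\sigma$. The $\theta$-permanent (\cite{Ver88}) of a matrix $B$ is $\per_\theta B=\sum_{\sigma\in\Sn}\theta^{\#(\sigma)}\prod_i b_{i,\sigma(i)}$.

\begin{theorem}\label{main}
Let $n\ge2$, and let $\varepsilon_n$ be $1$ for odd $n$ and $0$ for even $n$.
\begin{enumerate}[label=(\alph*)]
\item If $\theta\ge1$, then
\begin{equation}\label{plarge}
p_{n,\theta}=\frac{n\log N-\varepsilon_n\log\theta}{\log\theta^{(n)}-\lceil n/2\rceil\log\theta}\le2.
\end{equation}
\item If $0<\theta<1$ and $n\ge1000$, then
\begin{equation}\label{psmall}
p_{n,\theta}=\frac{n\log N}{\log\theta^{(n)}-\log\theta}\le 2.
\end{equation}
\item For all $\theta>0$ we have $p_{n,\theta}\le3$.
\end{enumerate}
Moreover, under the assumptions of (a) or (b), for every $p\ge1$ and every complex $n\times n$ matrix $B$,
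\begin{equation}\label{perbound}
|\per_\theta B|\le\max\left\{\frac{\theta^{(n)}}{N^{n/p}},\ \max_{\sigma\in\Sn}\theta^{\#(\sigma)-c_1(\sigma)/p}\right\}\prod_{i=1}^n\Big(\theta|b_{i,i}|^p+\sum_{j\ne i}|b_{i,j}|^p\Big)^{1/p},
\end{equation}
and equality is attained by the all-ones matrix or by a permutation matrix.
\end{theorem}

The two formulas come from different extremal permutations. These are the involutions with at most one fixed point in (a), and the $n$-cycles in (b).

\begin{remark}\label{rem}
\begin{enumerate}
\item Let $D(\cdot\|\cdot)$ denote relative entropy, and let $\nu_i$ be the law of $\pi(i)$ under $\nu$. By the duality theorem of \cite{CC09}, \eqref{BL} is equivalent to
\begin{equation}\label{sub}
\sum_i D(\nu_i\|\mu_i)\le p\,D(\nu\|\mu)\quad\text{for every probability measure }\nu.
\end{equation}
The equivalence holds with $\pi$ replaced by any random vector taking finitely many values. So (a) and (b) also give the optimal constant for the subadditivity of entropy under $\mathcal{E}_\theta$.
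\item For $\theta=1$, \eqref{perbound} is Corollary 1.14 of \cite{BC24}. We do not use that result. We start, as in \cite{Sam08}, from the equations satisfied by an extremal matrix. We then expand at the largest entry only, and allow the exponent to change from one dimension to the next. For $\theta>1$ a further argument is needed when that entry is large.
\item Some restriction on $n$ is necessary in (b), since the formula in \eqref{psmall} is false for $3\le n\le6$ and small $\theta$. The constant $3$ in (c) cannot be lowered. Both facts are shown in Section \ref{ex}. We do not determine $p_{n,\theta}$ when $\theta<1$ and $n<1000$.
\end{enumerate}
\end{remark}

Section \ref{app} contains the tail bounds for $Y$, together with a criterion for \eqref{BL} under a general distribution that is constant on cycle type. Section \ref{ex} illustrates the behavior of $p_{n,\theta}$, and Theorem \ref{main} is proved in Section \ref{pf}.

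\section{Tail bounds for Hoeffding's statistic}\label{app}

We first recall the Chinese restaurant construction of $\mathcal{E}_\theta$ (see \cite{Pit06}). The points of $[n]$ are inserted one at a time, in any fixed order. When $t$ points are present, the new point becomes a fixed point with probability $\theta/(\theta+t)$. It is placed immediately before any given one of the $t$ points, in the cycle of that point, with probability $1/(\theta+t)$. Inserting $i$ last shows that
\begin{equation}\label{marg}
P(\pi(i)=j)=\frac{w_{i,j}}{N},\qquad\text{where } w_{i,i}=\theta \text{ and } w_{i,j}=1 \text{ for } j\ne i.
\end{equation}

As in \cite{Wir22}, let $a_{\bullet,\bullet}=\E Y/n$ and $M=\max_{i,j}|a_{i,j}-a_{\bullet,\bullet}|$. We assume $M>0$ and put
\[
v=\frac1N\sum_{i,j}w_{i,j}(a_{i,j}-a_{\bullet,\bullet})^2,\qquad I(t)=\sup_{s\ge0}\Big(st-\log\E e^{s(\widetilde Y-\E Y)}\Big).
\]

\begin{theorem}\label{tail}
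Let $\pi$ have the distribution $\mathcal{E}_\theta$ with $\theta>0$, let $A$ be any real matrix, and let $p=p_{n,\theta}$. Then for all $t\ge0$,
\begin{equation}\label{chernoff}
P(Y-\E Y\ge t)\le\exp\big(-I(t)/p\big).
\end{equation}
In particular, with $\varphi(u)=(1+u)\log(1+u)-u$,
\begin{equation}\label{bennett}
P(Y-\E Y\ge t)\le\exp\left(-\frac{v}{pM^2}\,\varphi\Big(\frac{Mt}{v}\Big)\right)\le\exp\left(-\frac{t^2}{2p(v+Mt/3)}\right),
\end{equation}
and \eqref{bennett} also holds for the lower tail. Under the assumptions of Theorem \ref{main} (a) or (b), there are $A$ and $t$ with $0<I(t)<\infty$ for which \eqref{chernoff} is an equality. In case (a), $A$ can be taken symmetric.
\end{theorem}

The bounds in \cite{Wir22} are informative only for $t$ above a threshold $B_1$. The general estimate given there is $B_1\le(6n+4.8\theta)M$, which exceeds the range of $Y-\E Y$, and it is improved under an additional negative correlation assumption. Theorem \ref{tail} has no threshold and no assumption on $A$. Also, the leading term $t\log t/(20M)$ of the exponent for large $t$ becomes $t\log t/(pM)$.

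To relate $v$ to the variance, let $A$ be symmetric. Subtracting suitable numbers $u_i+u_j$ from $a_{i,j}$ only shifts $Y$, and makes $\E a_{i,\pi(i)}=0$ for all $i$. For the centered matrix, inserting $i$ last gives $\E[Y-a_{i,j}\,|\,\pi(i)=j]=\theta a_{i,j}/(N-1)$. Hence $\Var(Y)=(1+\theta/(N-1))v\ge v$.

The passage from \cite{GI14} to \cite{Wir22} was made necessary by fixed points. The next theorem shows that, up to a universal constant, they are the only obstacle for any distribution that is constant on cycle type.

\begin{theorem}\label{cyc}
Let $\mu$ be constant on cycle type, let $q=\E c_1(\pi)/n$, and let $p_0$ be the smallest $p\ge1$ such that
\begin{equation}\label{fix}
\E e^{s c_1(\pi)}\le(1-q+qe^{ps})^{n/p}\quad\text{for all } s\in\mathbb{R}.
\end{equation}
Then $p_0\le p(\mu)\le\max\{p_0,5\}$. If $q=0$, then $p(\mu)\le4$.
\end{theorem}

We will repeatedly use the Gibbs variational inequality
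\begin{equation}\label{gibbs}
\E_\nu g\le D(\nu\|\mu)+\log\E_\mu e^{g}.
\end{equation}
We also need a lemma that turns bounded couplings into \eqref{BL}. Its proof is a variant of the maximum principle used in \cite{CMS25} and \cite{CS24}.

\begin{lemma}\label{coup}
Let $V=(V_i)$ be a random vector taking finitely many values, and let $d\ge1$. Suppose that, for every $i$ and any two possible values $z,z'$ of $V_i$, the laws of $V$ given $V_i=z$ and given $V_i=z'$ can be coupled so that they always differ in at most $d$ coordinates. Then $V$ satisfies \eqref{BL} and \eqref{sub} with $p=d$.
\end{lemma}

\proof
Fix $0<\beta<1/d$ and $T>0$. Let $(g_i)$ maximize
\[
\Phi=\log\E e^{\beta G}-\beta\sum_i\log\E e^{g_i(V_i)},\qquad G=\sum_i g_i(V_i),
\]
among functions $g_i$ from the possible values of $V_i$ to $[-T,T]$. Choose $i,z,z'$ so that $\omega=g_i(z)-g_i(z')$ is as large as possible, and suppose $\omega>0$. Then $g_i(z)$ can be decreased and $g_i(z')$ can be increased. The partial derivative of $\Phi$ is therefore nonnegative in the first variable and nonpositive in the second, that is,
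\[
\frac{\E[e^{\beta G}\,|\,V_i=z]}{\E e^{\beta G}}\ge\frac{e^{g_i(z)}}{\E e^{g_i(V_i)}},\qquad
\frac{\E[e^{\beta G}\,|\,V_i=z']}{\E e^{\beta G}}\le\frac{e^{g_i(z')}}{\E e^{g_i(V_i)}}.
\]
So the ratio of the two conditional expectations is at least $e^\omega$. By the coupling it is at most $e^{\beta d\omega}$, a contradiction. Hence every $g_i$ is constant and $\max\Phi=0$. As $T$ is arbitrary, this is \eqref{BL} with $p=1/\beta$ for the positive functions $f_i=e^{\beta g_i}$. The lemma follows by continuity.
\bbox

\noindent{\bf Proof of Theorem \ref{tail}}:
For $s\ge0$, Markov's inequality and \eqref{BL} with $f_i(j)=e^{sa_{i,j}/p}$ give
\[
P(Y-\E Y\ge t)\le e^{-st/p}\,\E e^{s(Y-\E Y)/p}\le\Big(e^{-st}\,\E e^{s(\widetilde Y-\E Y)}\Big)^{1/p},
\]
which proves \eqref{chernoff}. Since $(e^u-1-u)/u^2$ is increasing, we have
\[
\log\E e^{s(\widetilde Y-\E Y)}\le v(e^{sM}-1-sM)/M^2.
\]
The usual optimization (\cite{Ben62}) gives \eqref{bennett}. For the lower tail, replace $A$ by $-A$.

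Now let $a_{i,j}=\mathbf{1}\{j=\sigma(i)\}$ for some $\sigma\in\Sn$, and let $t=n-\E Y$. The left side of \eqref{chernoff} is $\theta^{\#(\sigma)}/\theta^{(n)}$. Letting $s\to\infty$ and using \eqref{marg} gives $I(t)=n\log N-c_1(\sigma)\log\theta$. By \eqref{plarge} and \eqref{psmall}, equality holds in case (a) if $\sigma$ is an involution with $\varepsilon_n$ fixed points, and in case (b) if $\sigma$ is an $n$-cycle.
\bbox

\noindent{\bf Proof of Theorem \ref{cyc}}:
Taking $f_i(j)=e^{s\mathbf{1}\{j=i\}}$ in \eqref{BL} gives \eqref{fix}, so $p_0\le p(\mu)$.

Let $\mu^c$ be $\mu$ conditioned on $c_1=c$. We verify the assumption of Lemma \ref{coup} for $\mu^c$ with $d=5$. Write $\tau_{j,k}$ for the transposition of $j$ and $k$. If $j,k\ne i$, conjugation by $\tau_{j,k}$ carries the law given $\pi(i)=j$ to the law given $\pi(i)=k$. It changes at most the four coordinates $j,k,\pi^{-1}(j),\pi^{-1}(k)$. This already proves the claim for $q=0$.

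It remains to couple the conditions $\pi(i)=i$ and $\pi(i)=j\ne i$, when $0<c<n$. Start from the first conditional law. If $j$ is fixed, choose $l$ uniformly among the $n-c$ points that are not fixed, and conjugate by $\tau_{j,l}$. Otherwise do nothing. Then let $k$ be the current preimage of $j$, and conjugate by $\tau_{i,k}$. The first step changes only $j,l,k$. The second changes only $i$, $k$ and the preimage of $k$. So at most five coordinates change, and the result maps $i$ to $j$.

The law of the result and the law $\mu^c(\cdot\,|\,\pi(i)=j)$ are both invariant under conjugation by permutations fixing $i$ and $j$. Each is therefore determined by the joint law of the cycle type and the length of the cycle containing $j$. Under $\mu^c$ the variable $\pi(i)$ is independent of the cycle type, so the cycle type has the same law in both cases. Given a type with $c_\ell$ cycles of length $\ell$, in both cases $j$ lies in a cycle of length $\ell\ge2$ with probability $\ell c_\ell/(n-c)$. The two laws thus agree, and $p(\mu^c)\le5$.

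Now let $\nu$ be absolutely continuous with respect to $\mu$, let $\nu^c$ be $\nu$ conditioned on $c_1=c$, and let $r=\E_\nu c_1/n$. By the chain rule, $D(\nu\|\mu)=D_0+D_1$, where $D_0$ is the relative entropy between the two laws of $c_1$ and $D_1=\sum_c\nu(c_1=c)D(\nu^c\|\mu^c)$. The measure $\bar\nu_i=\sum_c\nu(c_1=c)\mu^c_i$ has mass $r$ at $i$ and is uniform elsewhere. Hence
\[
\sum_iD(\nu_i\|\mu_i)=\sum_iD(\nu_i\|\bar\nu_i)+n\Big(r\log\frac rq+(1-r)\log\frac{1-r}{1-q}\Big).
\]
By the joint convexity of $D$ and \eqref{sub} for $\mu^c$, the first term on the right is at most $5D_1$. The second equals $n\sup_s\big(sr-\log(1-q+qe^s)\big)$, which is at most $p_0D_0$ by \eqref{fix} and \eqref{gibbs}. So \eqref{sub} holds with $p=\max\{p_0,5\}$.
\bbox

\section{Examples}\label{ex}

\subsection{The size of the exponent}

Parts (a) and (b) of Theorem \ref{main} cover all four pairs $(n,\theta)$ simulated in \cite{Wir22}. The exponents, to two decimals, are as follows.
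\begin{center}
\begin{tabular}{c|cccc}
$(n,\theta)$ & $(1000,1)$ & $(1000,0.8)$ & $(100,1.05)$ & $(10,2)$\\ \hline
$p_{n,\theta}$ & $1.17$ & $1.17$ & $1.27$ & $1.71$
\end{tabular}
\end{center}
For $\theta\ge1$ we have $e^{-n}\le n!/n^n\le\theta^{(n)}/N^n\le1$. Together with \eqref{stirling} below for $\theta<1$, this gives
\[
\frac1{p_{n,\theta}}=1-\frac{\max\{\log\theta,0\}}{2\log N}+O\Big(\frac1{\log n}\Big)\quad\text{as } n\to\infty,
\]
uniformly in $\theta>0$. Thus $p_{n,\theta}\to1$, so that dependence has asymptotically no cost in the exponent, if and only if $\theta\le n^{o(1)}$. If $\theta=n^g$ with $0\le g\le1$, then $p_{n,\theta}\to2/(2-g)$.

\subsection{Small $n$}

Let $p^*$ denote the fraction in \eqref{psmall}. Taking $\nu$ in \eqref{sub} to be the point mass at an $n$-cycle $\sigma$ shows that $p_{n,\theta}\ge p^*$ always. As $\theta\to0$, $p^*$ tends to $n\log(n-1)/\log(n-1)!$. This limit is $3$ for $n=3$, so the constant in Theorem \ref{main} (c) is optimal.

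The limit exceeds $2$ for $3\le n\le6$. Move mass $\epsilon$ from $\sigma$ to $\sigma\tau_{1,2}$. Two marginals change, so
\[
\sum_iD(\nu_i\|\mu_i)-p^*D(\nu\|\mu)=(p^*-2)\,\epsilon\log(1/\epsilon)+O(\epsilon).
\]
Hence $p_{n,\theta}>p^*$ whenever $p^*>2$.

The constant $4$ in Theorem \ref{cyc} is also optimal. Take $\mu$ uniform on the three involutions of $[4]$ without fixed points, and take $\nu$ to be a point mass at one of them.

\section{Proof of the main result}\label{pf}

\noindent{\bf Proof of Theorem \ref{main} (c)}:
Insert $i$ last, into a permutation $\sigma$ of $[n]\setminus\{i\}$. Conditioning on $\pi(i)$ fixes the place of insertion and does not affect the law of $\sigma$. The insertion alters $\sigma$ in at most one coordinate. Two insertions into the same $\sigma$ therefore differ at $i$ and in at most two other coordinates, and Lemma \ref{coup} applies with $d=3$.
\bbox

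\subsection{Extremal matrices}

We work with $\beta=1/p\in(0,1]$. For a nonnegative square matrix $X$, let
\[
W_\beta(X)=\sum_\sigma\theta^{\#(\sigma)}\prod_ix_{i,\sigma(i)}^\beta,\qquad \rho_i(X)=\sum_jw_{i,j}x_{i,j}.
\]
Let $K_n(\beta)$ be the maximum of $W_\beta$ over $n\times n$ nonnegative matrices with all $\rho_i=1$, and call a maximizer \emph{extremal}. By homogeneity, every nonnegative $n\times n$ matrix satisfies
\begin{equation}\label{hom}
W_\beta(X)\le K_n(\beta)\prod_i\rho_i(X)^\beta.
\end{equation}
The constant matrix and the normalized permutation matrices show that $K_n\ge\max\{J_n,L_n\}$, where
\[
J_n(\beta)=\theta^{(n)}N_n^{-n\beta},\qquad L_n(\beta)=\max_{\sigma\in\Sn}\theta^{\#(\sigma)-\beta c_1(\sigma)}.
\]
These definitions give $K_1=J_1=L_1=\theta^{1-\beta}$, and we set $K_0=J_0=L_0=1$.

Inequality \eqref{perbound} states that $K_n=\max\{J_n,L_n\}$. By \eqref{marg}, inequality \eqref{BL} holds with $p=1/\beta$ exactly when $K_n(\beta)=J_n(\beta)$. In particular, this last equality persists when $\beta$ is decreased.

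For $i,j\in[n]$, define a matrix $X^{ij}$ indexed by $[n]\setminus\{i\}$ as follows: overwrite column $j$ of $X$ by column $i$, and then delete row $i$ and column $i$. Erasing $i$ from the cycle notation is a bijection from $\{\sigma:\sigma(i)=j\}$ to the permutations of $[n]\setminus\{i\}$. It removes one cycle if $i=j$ and none otherwise. Hence
\begin{equation}\label{contract}
\sum_{\sigma:\,\sigma(i)=j}\theta^{\#(\sigma)}\prod_kx_{k,\sigma(k)}^\beta=w_{i,j}\,x_{i,j}^\beta\,W_\beta(X^{ij}).
\end{equation}
The next lemma adapts an argument from \cite{Sam08}.

\begin{lemma}\label{ext}
Let $0<\beta<1$, let $X$ be extremal, and let $\nu(\sigma)=\theta^{\#(\sigma)}\prod_ix_{i,\sigma(i)}^\beta/K_n(\beta)$. Then $\nu_i(j)=w_{i,j}x_{i,j}$, so the matrix $(w_{i,j}x_{i,j})$ is doubly stochastic. If $x_{i,j}>0$, then
\begin{equation}\label{EL}
W_\beta(X^{ij})=K_n(\beta)\,x_{i,j}^{1-\beta}
\end{equation}
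and
\begin{equation}\label{rows}
\sum_{k\ne i}\rho_k(X^{ij})=n-2+x_{i,j}+(\theta-1)x_{j,i}.
\end{equation}
\end{lemma}

\proof
The matrix with entries $x'_{i,j}=\nu_i(j)/w_{i,j}$ has all $\rho_i=1$. By Jensen's inequality,
\[
1\ge\frac{W_\beta(X')}{W_\beta(X)}\ge\E_\nu\prod_i\bigg(\frac{x'_{i,\pi(i)}}{x_{i,\pi(i)}}\bigg)^\beta\ge\exp\Big(\beta\sum_iD\big(\nu_i\,\big\|\,(w_{i,j}x_{i,j})_j\big)\Big).
\]
So $\nu_i(j)=w_{i,j}x_{i,j}$, and \eqref{EL} follows from \eqref{contract}. Next, $\rho_k(X^{ij})=1-x_{k,j}$ for $k\ne i,j$. If $j\ne i$, then $x_{j,i}$ becomes a diagonal entry, and $\rho_j(X^{ij})=1-\theta x_{j,j}+(\theta-1)x_{j,i}$. Summing, and using $\sum_kw_{k,j}x_{k,j}=1$, gives \eqref{rows} both for $i\ne j$ and for $i=j$.
\bbox

Below we use the function $\psi(z)=-z^{-1}\log(1-z)$, which is increasing on $(0,1)$.

\subsection{The case $\theta\ge1$}

Let $\theta\ge1$ and $1/2\le\beta\le1$. Since $\#(\sigma)\le\lfloor(n+c_1(\sigma))/2\rfloor$, with equality for involutions, we have
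\begin{equation}\label{Lformula}
L_n(\beta)=\theta^{\lceil n/2\rceil-\beta\varepsilon_n}.
\end{equation}
Multiplying the inequalities $(\theta+k)(N-k)\ge\theta N$ over $0\le k\le n-1$ gives
\begin{equation}\label{half}
J_n(1/2)\ge\theta^{n/2}=L_n(1/2).
\end{equation}

\begin{lemma}\label{super}
Let $\theta\ge1$ and $1/2\le\beta<1$, and put $T_n=\max\{J_n(\beta),L_n(\beta)\}$. Then $T_n\ge\theta^{1-\beta}T_{n-1}$ and $T_n\ge\theta\,T_{n-2}$ for $n\ge2$.
\end{lemma}

\proof
Adding a fixed point or a $2$-cycle shows that $L_n$ satisfies both inequalities. It therefore suffices to prove that $J_n\ge\theta^{1-\beta}J_{n-1}$ when $J_{n-1}>L_{n-1}$, and that $J_n\ge\theta J_{n-2}$ when $J_{n-2}>L_{n-2}$.

Let $d_k=\log\big(J_k/(\theta^{1-\beta}J_{k-1})\big)$. Then $d_1=0$, and for $k\ge2$,
\begin{align*}
d_k&=(1-\beta)\log\frac{N_k}\theta-\beta(k-1)\log\frac{N_k}{N_k-1}\\
&=\left(1-\beta-\beta\,\frac{\psi(1/N_k)}{\psi((k-1)/N_k)}\right)\log\frac{N_k}\theta.
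\end{align*}
Both factors increase with $k$, and the second is positive. So once the sequence $(d_k)$ is positive, it is increasing.

If $J_{n-1}>L_{n-1}$, then $J_{n-1}>\theta^{(n-1)(1-\beta)}$, that is, $d_1+\cdots+d_{n-1}>0$. Hence $d_n>0$, as required.

If $J_{n-2}>L_{n-2}$, let $k$ be the smallest index with the parity of $n$ such that $J_k>L_k$. Then $2\le k\le n-2$ and $J_k>\theta L_{k-2}\ge\theta J_{k-2}$. This means that $d_{k-1}+d_k>(2\beta-1)\log\theta\ge0$. The sequence is thus nondecreasing from the index $k-1$ on. So $d_{n-1}+d_n>(2\beta-1)\log\theta$, which is $J_n>\theta J_{n-2}$.
\bbox

\noindent{\bf Proof of Theorem \ref{main} (a), and of \eqref{perbound} for $\theta\ge1$}:
We prove by induction on $n$ that $K_n=\max\{J_n,L_n\}$ on $[1/2,1)$. This holds in dimensions $0$ and $1$. Let $n\ge2$ and $1/2\le\beta<1$. By Lemma \ref{super}, it is enough to show that
\begin{equation}\label{rec}
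K_n(\beta)\le\max\big\{J_n(\beta),\ \theta^{1-\beta}K_{n-1}(\beta),\ \theta K_{n-2}(\beta)\big\}.
\end{equation}
Let $X$ and $\nu$ be as in Lemma \ref{ext}, and let $x=x_{i,j}$ be a largest entry of $X$. Since $\rho_i(X)=1$, we have $x\ge1/N$.

\medskip
\noindent{\it Case 1: $x\le1/\theta$.}
Put $m=n-1$. If $J_m(\beta)\ge L_m(\beta)$, let $\gamma=\beta$. Otherwise use \eqref{half} to choose $\gamma\in[1/2,\beta)$ with $J_m(\gamma)=L_m(\gamma)$. In both situations $K_m(\gamma)=J_m(\gamma)$ by induction.

All entries of $X^{ij}$ are at most $x$, so $W_\beta(X^{ij})\le x^{m(\beta-\gamma)}W_\gamma(X^{ij})$. Since $\theta\ge1$ and $x_{j,i}\le x$, the sum in \eqref{rows} is at most $m-1+\theta x$. Now \eqref{EL}, \eqref{hom} and the arithmetic-geometric mean inequality give
\[
K_n(\beta)\le F(x):=J_m(\gamma)\,x^{\beta-1+m(\beta-\gamma)}\Big(\frac{m-1+\theta x}m\Big)^{m\gamma}.
\]
The function $\log F$ is convex in $\log x$, so $F(x)\le\max\{F(1/N),F(1/\theta)\}$. From $(m-1+\theta/N)/m=(N-1)/N$ and $J_m(\gamma)=\theta^{(m)}(N-1)^{-m\gamma}$ we get
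\[
F(1/N)=\theta^{(m)}N^{1-n\beta}=J_n(\beta).
\]
At the other endpoint,
\[
F(1/\theta)=\theta^{1-\beta}\,\theta^{-m(\beta-\gamma)}J_m(\gamma)\le\theta^{1-\beta}K_m(\beta).
\]
The last inequality is clear if $\gamma=\beta$. If $\gamma<\beta$, it holds because $J_m(\gamma)=L_m(\gamma)\le\theta^{m(\beta-\gamma)}L_m(\beta)$. This proves \eqref{rec} in Case 1.

\medskip
\noindent{\it Case 2: $x>1/\theta$.}
Diagonal entries are at most $1/\theta$, so $i\ne j$ and $x\le1$. Put
\[
y=x_{j,i}\le x,\qquad u=\sum_{k\ne i,j}x_{k,j},\qquad u'=\sum_{l\ne i,j}x_{j,l},\qquad \Pi=\prod_{k\ne i,j}(1-x_{k,j}).
\]
Comparing row $j$ with column $j$ of the doubly stochastic matrix in Lemma \ref{ext} gives $u'=u+x-y$. Since $x-y\le(x-y)/x$, it follows that
\begin{equation}\label{key}
\Pi\,(u'+y/x)\le e^{-u}(1+u)\le1.
\end{equation}

Let $r=\nu(\pi(j)=i\,|\,\pi(i)=j)$ and $\kappa=1-\beta-\beta r$. For $t>0$, let $Z_t$ be $X^{ij}$ with its $(j,j)$ entry, which is $y$, replaced by $ty$. The terms containing this entry make up a fraction $r$ of $W_\beta(X^{ij})$. So by \eqref{EL},
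\begin{equation}\label{lower}
W_\beta(Z_t)=(1-r+rt^\beta)\,W_\beta(X^{ij})\ge t^{\beta r}x^{1-\beta}K_n(\beta).
\end{equation}
We bound $W_\beta(Z_t)$ from above in two ways, once in dimension $n-1$ and once in dimension $n$.

First, \eqref{hom} gives $W_\beta(Z_t)\le K_{n-1}(\beta)\big(\Pi\,(u'+\theta ty)\big)^\beta$. Taking $t=1/(\theta x)$ and using \eqref{key} and \eqref{lower}, we obtain
\[
(\theta x)^\kappa K_n(\beta)\le\theta^{1-\beta}K_{n-1}(\beta).
\]
As $\theta x>1$, this proves \eqref{rec} provided that $\kappa\ge0$.

Second, modify $X$ by putting $ty$ at $(j,i)$, putting $1$ at $(i,j)$, and setting the rest of row $i$ and of column $j$ to zero. By \eqref{contract}, the value of $W_\beta$ at this $n\times n$ matrix is $W_\beta(Z_t)$. So \eqref{hom} gives $W_\beta(Z_t)\le K_n(\beta)\big(\Pi\,(u'+ty)\big)^\beta$. Taking $t=1/x$ and using \eqref{key} and \eqref{lower} again, we obtain $x^\kappa\le1$. If $x<1$, this shows that $\kappa\ge0$.

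Suppose finally that $x=1$. Then $\pi(i)=j$ almost surely under $\nu$, and $r=y$. If $y=0$, then $\kappa>0$. If $y=1$, then only permutations containing the $2$-cycle $(i\ j)$ contribute to $W_\beta(X)$, so $K_n(\beta)\le\theta K_{n-2}(\beta)$. If $0<y<1$, modify $X$ by putting $1$ at $(j,i)$ and setting the rest of row $j$ and of column $i$ to zero. Applying \eqref{hom} to this matrix, and using \eqref{contract} and \eqref{EL}, gives
\[
K_n(\beta)\,y^{1-\beta}=W_\beta(X^{ji})\le K_n(\beta)\prod_{k\ne j}(1-w_{k,i}x_{k,i})^\beta\le K_n(\beta)\,e^{-\beta(1-y)}.
\]
Since $y-1\le y\log y$, we get $y^\kappa\le1$, and again $\kappa\ge0$. This completes the induction.

\medskip
The identity $K_n=\max\{J_n,L_n\}$ extends to $\beta=1$ by continuity. By \eqref{half}, $K_n=J_n$ at $\beta=1/2$, and hence for all smaller $\beta$. This proves \eqref{perbound}. By \eqref{Lformula}, the ratio $J_n/L_n$ is strictly decreasing on $[1/2,1]$. It is at least $1$ at $\beta=1/2$ and less than $1$ at $\beta=1$. Therefore $1/p_{n,\theta}$ is the point of $[1/2,1)$ at which $J_n=L_n$, which is \eqref{plarge}.
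\bbox

\subsection{The case $\theta<1$}

For $\theta<1$, the term $(\theta-1)x_{j,i}$ in \eqref{rows} has the wrong sign for the argument of Case 1. We show instead that a minimal counterexample has uniformly small entries, and rule it out with the following lemma. Its proof exposes the coordinates in random order, as in \cite{Rad97}.

\begin{lemma}\label{flat}
Let $0<\theta<1$, $n\ge800$ and $\mu=\mathcal{E}_\theta$. If $\nu_i(j)\le4\mu_i(j)$ for all $i,j$, then
\[
D(\nu\|\mu)\ge\Big(1-\frac4{\sqrt n}\Big)\sum_iD(\nu_i\|\mu_i).
\]
\end{lemma}

\proof
Write $H=D(\nu\|\mu)$, $S=\sum_iD(\nu_i\|\mu_i)$ and $h_i=\nu_i/\mu_i-1$. Put $\chi_i=\sum_j\mu_i(j)h_i(j)^2$ and $\chi=\sum_i\chi_i$. With $\varphi$ as in Theorem \ref{tail}, $S=\sum_{i,j}\mu_i(j)\varphi(h_i(j))$. The ratio $\varphi(u)/u^2$ is decreasing and exceeds $1/4$ at $u=3$. As $-1\le h_i\le3$, we have $\chi\le4S$.

\medskip
\noindent{\it Step 1: the conditional laws.}
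Let $U\subset[n]$ have $\ell\ge2$ elements. For $i\in U$, let $V_i$ be the first term of the sequence $i,\pi^{-1}(i),\pi^{-2}(i),\ldots$ that lies in $\pi(U)$. The map $V:U\to\pi(U)$ is a bijection determined by the restriction of $\pi$ to $U^c$. The cycles of $\pi$ that meet $U$ correspond to the cycles of the permutation $V^{-1}\circ\pi$ of $U$. So under $\mu$, given the restriction of $\pi$ to $U^c$, this permutation has the Ewens distribution on $U$.

Let $R_{U,i}$ be the corresponding conditional expectation of $h_i(\pi(i))$, viewed as a function of $\pi$. By \eqref{marg}, and because $V_i=i$ exactly when $i\in\pi(U)$,
\begin{equation}\label{R}
(\theta+\ell-1)R_{U,i}=\sum_{k\in U}w_{i,\pi(k)}h_i(\pi(k))+\xi_i,\qquad \xi_i=-(1-\theta)h_i(V_i)\mathbf{1}\{V_i\ne i\}.
\end{equation}

\medskip
\noindent{\it Step 2: the vector $V$.}
Generate $\mu$ by inserting the points of $U$ first. Say that a later point \emph{selects} $i\in U$ if it is placed immediately before the current value of $V_i$. The selections are independent, and each point selects at most one element of $U$. At the end, $V_i$ is the last point that selected $i$, or is $i$ if none did. Inserting $z\notin U$ last shows that $\mu(V_i=z)=1/N$.

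If instead $z$ is inserted first among the points of $U^c$, the events $\{V_i=z\}$ and $\{V_i=i\}$ impose the same condition on all later selections. The two conditional laws of $V$ can therefore be coupled so as to differ only at $i$ and in at most one other coordinate. Joining two such couplings handles the pair $\{V_i=z\}$, $\{V_i=z'\}$. So Lemma \ref{coup} applies with $d=3$. Let $D_i$ be the relative entropy between the laws of $V_i$ under $\nu$ and $\mu$. As $V$ is a function of $\pi$, we conclude that $\sum_{i\in U}D_i\le3H$.

We have $\xi_i\le1$, and $e^t\le1+t+t^2$ for $t\le3/2$. Applying \eqref{gibbs} to $3\xi_i/2$ gives
\begin{equation}\label{xi}
\E_\nu\xi_i-\E_\mu\xi_i\le\tfrac23D_i+\tfrac32\E_\mu\xi_i^2\le\tfrac23D_i+\tfrac32\chi_i.
\end{equation}

\medskip
\noindent{\it Step 3: the chain rule.}
Let $\langle\cdot\rangle_\ell$ denote the average over all pairs $(U,i)$ with $|U|=\ell$ and $i\in U$. Note that $\sum_jw_{i,j}h_i(j)=0$. So for fixed $i$ and $\pi$, the sum in \eqref{R}, averaged over the sets $U$ containing $i$, equals $\frac{n-\ell}{n-1}w_{i,\pi(i)}h_i(\pi(i))$. Its expectations under $\nu$ and $\mu$ differ by
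\[
\frac{n-\ell}{n-1}\sum_j\mu_i(j)w_{i,j}h_i(j)^2\le\chi_i.
\]
Since $\E_\mu R_{U,i}=0$, this and \eqref{xi} give
\[
\langle\E_\nu R_{U,i}\rangle_\ell\le\frac1{\ell-1}\Big(\frac{5\chi}{2n}+\frac{2H}\ell\Big)\le\frac{10S}{n(\ell-1)}+\frac{2H}{\ell(\ell-1)}.
\]

Let $H_{U,i}\ge0$ be the $\nu$-expectation of the relative entropy between the conditional laws of $\pi(i)$ under $\nu$ and $\mu$, given the restriction of $\pi$ to $U^c$. The chain rule, averaged over all orders of the coordinates, reads $H=\sum_{\ell=1}^n\langle H_{U,i}\rangle_\ell$. By \eqref{gibbs} with $g=\log(1+h_i)$, and $\log(1+t)\le t$, we have
\[
H_{U,i}\ge D(\nu_i\|\mu_i)-\E_\nu R_{U,i}.
\]
We use this for $\ell>\ell_0=\lceil\sqrt{2n}\,\rceil$ and discard the other terms. Over this range, $\sum1/(\ell-1)\le\frac12\log n$ and $\sum1/(\ell(\ell-1))\le1/\ell_0$. Therefore
\[
\Big(1+\sqrt{2/n}\Big)H\ge\Big(1-\sqrt{2/n}-\frac{1+5\log n}n\Big)S.
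\]
The lemma follows, because $(4-2\sqrt2)\sqrt n+4\sqrt2\ge1+5\log n$ for $n\ge800$.
\bbox

\noindent{\bf Proof of Theorem \ref{main} (b), and of \eqref{perbound} in that case}:
For $0<\theta\le1$, let
\[
b_k(\theta)=\frac{\log(\theta^{(k)}/\theta)}{k\log N_k},\qquad\text{so that } J_k(b_k(\theta))=\theta.
\]
The numerator exceeds $\int_{\theta+1}^{N_k}\log t\,dt=N_k\log N_k-(\theta+1)\log(\theta+1)-(k-2)$ by an amount between $0$ and $\log N_k$. Hence $|(1-b_k(\theta))\log N_k-1|\le\eta_k:=(2+\log k)/k$, and
\begin{equation}\label{stirling}
\Big|\frac1{1-b_k(\theta)}-\log k\Big|\le\frac{\eta_k\log k}{1-\eta_k}+\frac1{k-1}\le0.08\qquad\text{for } k\ge800.
\end{equation}

Now fix $\theta<1$. Every permutation other than the identity has $\#(\sigma)\ge c_1(\sigma)+1$. So $L_k(\gamma)=\max\{\theta,\theta^{k(1-\gamma)}\}$ for $k\ge2$ and $0<\gamma\le1$. Also,
\[
W_\gamma(X)=\sum_\sigma\theta^{\#(\sigma)-\gamma c_1(\sigma)}\prod_i\big(w_{i,\sigma(i)}x_{i,\sigma(i)}\big)^\gamma.
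\]
Bound the powers of $\theta$ by $L_k(\gamma)$, and apply \eqref{perbound} with parameter $1$, which is already proved. This yields
\begin{equation}\label{compare}
K_k(\gamma)=L_k(\gamma)\qquad\text{for } b_k(1)\le\gamma\le1.
\end{equation}

Let $n\ge1000$, $\beta=b_n(\theta)$, $\lambda=1/(1-\beta)$ and $k_0=\lceil4n/5\rceil$. By \eqref{stirling}, $|\lambda-\log n|\le0.08$; in particular $\beta>1/2$. We claim that $K_n(\beta)\le\theta$.

By \eqref{stirling} again, $b_{k_0}(1)\le\beta\le1-1/k_0$. So $K_{k_0}(\beta)=\theta$ by \eqref{compare}. For $k_0<k\le n$ we have
\begin{align*}
\lambda\log\frac{J_k(\beta)}{J_{k-1}(\beta)}&=\log N_k-(\lambda-1)(k-1)\log\frac{N_k}{N_k-1}\\
&\ge\log\frac{4n}5-(\log n-0.92)\,\frac{k-1}{k-2}>0,
\end{align*}
and hence $J_k(\beta)\le J_n(\beta)=\theta$.

Suppose the claim fails. Let $k\in(k_0,n]$ be the smallest index with $K_k(\beta)>\theta$, so that $K_{k-1}(\beta)<K_k(\beta)$. Let $X$ and $\nu$ be as in Lemma \ref{ext} in dimension $k$, and let $x=x_{i,j}$ be any positive entry. The sum in \eqref{rows} is at most $k-2+w_{i,j}x$. Using \eqref{EL}, \eqref{hom} and $\rho\le e^{\rho-1}$, we get
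\[
x^{1-\beta}<e^{\beta(w_{i,j}x-1)}\le1.
\]
Thus $x<1$ and $\log(1/x)>(\lambda-1)(1-x)$. In other words,
\[
\psi(1-x)>\lambda-1\ge\log n-1.08\ge\frac{\log(n/4)}{1-4/n}=\psi(1-4/n),
\]
and so $x<4/n$.

Let $\mu$ be the Ewens distribution on $\mathcal{S}_k$. We have shown that $\nu_i(j)/\mu_i(j)=N_kx_{i,j}\le4$ for all $i,j$, so Lemma \ref{flat} applies. Moreover $\sqrt k/4\ge\sqrt{n/20}\ge\log n+0.08\ge\lambda$, which means that $1-4/\sqrt k\ge\beta$. Hence $D(\nu\|\mu)\ge\beta\sum_iD(\nu_i\|\mu_i)$. On the other hand,
\[
\frac{\nu(\sigma)}{\mu(\sigma)}=\frac{J_k(\beta)}{K_k(\beta)}\prod_i\big(N_kx_{i,\sigma(i)}\big)^\beta,
\]
so that
\[
D(\nu\|\mu)=\log\frac{J_k(\beta)}{K_k(\beta)}+\beta\sum_iD(\nu_i\|\mu_i).
\]
It follows that $K_k(\beta)\le J_k(\beta)\le\theta$. This contradiction proves the claim.

We now have $K_n(\beta)=J_n(\beta)=\theta$, and so $K_n=J_n$ on $(0,\beta]$. For $\gamma>\beta$ we have $J_n(\gamma)<\theta\le K_n(\gamma)$. Therefore $p_{n,\theta}=1/\beta$, which is \eqref{psmall}.

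Finally, $K_n=L_n$ on $[1-1/n,1]$ by \eqref{stirling} and \eqref{compare}. The function $K_n$ is convex, being a maximum of convex functions, and it equals $\theta$ at both ends of $[\beta,1-1/n]$. So $K_n\le\theta=L_n$ on that interval as well. This proves \eqref{perbound}.
\bbox

\end{document}
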